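\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hn}[1]{\|#1\|_{\mathrm{H}}}

\begin{document}

\title{Smoothed Complexity of Local Optimization in\\ Tropical Linearly Factorized Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tropical linearly factorized programming minimizes a product of tropical linear forms, divided by a monomial, under two-sided tropical linear inequalities.
Nishida's descent method finds a local optimum in pseudo-polynomial time if the instance is integral and non-degenerate.
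We give a randomized algorithm for arbitrary instances whose finite coefficients are all randomly perturbed.
Suppose that there are $n$ real variables and $N$ finite coefficients, and that the objective has degree $D$.
Suppose also that the perturbed coefficients lie in $[-M,M]$ and have independent unimodal densities bounded by $\phi$, where $M,\phi\geq1$.
Put $\Lambda=NMD\phi/\delta$.
With probability at least $1-\delta$, the algorithm finds an exact local optimum, or detects infeasibility or unboundedness, in $\Lambda^{O(1+\log n/\log\log\Lambda)}$ arithmetic operations.
This bound is quasi-polynomial in $\Lambda$, and it is polynomial if $n$ is polylogarithmic in $\Lambda$.

Two lower bounds complement the algorithm.
Without perturbation, finding a local optimum is NP-hard even if all finite coefficients are $0$ or $1$ and $D$ is polynomial.
With perturbation, the descent method can still take $2^{\Omega(\sqrt N)}$ steps for a suitable starting point and suitable pivots, even if $D=1$, $M=O(1)$, and $\phi=O(\sqrt N)$.
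\end{abstract}

\section{Introduction}

In the tropical semiring $\R_{\max}=\R\cup\{-\infty\}$, the sum of $a$ and $b$ is $a\oplus b=\max(a,b)$ and their product is $a\otimes b=a+b$.
Solving two-sided linear inequalities over this semiring amounts to solving mean-payoff games~\cite{AGG}.
Optimization under such constraints has been studied for linear objectives~\cite{ABGJ,BA} and for linear-fractional ones~\cite{GKS}.
Nishida~\cite{Nis} passed to objectives of arbitrary degree.
In ordinary notation, his \emph{tropical linearly factorized programming} problem (TLFacP) reads
\begin{alignat}{2}
&\text{minimize}&\qquad& f(x)=\sum_{k=1}^p\mu^+_k\max_j(c_{k,j}+x_j)-\sum_{j=1}^n\mu^-_jx_j,\label{eq:obj}\\
&\text{subject to}&& \max_j(a^+_{i,j}+x_j)\geq\max_j(a^-_{i,j}+x_j),\qquad i=1,\dots,m.\label{eq:con}
\end{alignat}
The matrices $C=(c_{k,j})$ and $A^\pm=(a^\pm_{i,j})$ have entries in $\R_{\max}$.
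The exponents $\mu^+_k,\mu^-_j$ are nonnegative integers with a common sum $D=\sum_k\mu^+_k=\sum_j\mu^-_j\geq1$, the \emph{degree}.
Throughout this paper, $x$ ranges over $\R^n$.

The problem contains both tropical linear programming and the dual of the transportation problem.
Its global minimization is NP-hard~\cite{Nis}, so the natural target is a \emph{local optimum}: a feasible point with no better feasible point in some neighborhood.
Nishida's descent method reaches one in time polynomial in the size, the degree, and the largest absolute value of a coefficient.
It needs the coefficients to be integers and the instance to be non-degenerate.
The degenerate case is left open in~\cite{Nis}.

These two requirements are in conflict.
A small random perturbation makes any instance non-degenerate, but it turns integers into real numbers, for which the pseudo-polynomial bound says nothing.
Rounding the perturbed data may bring back degeneracy, and it changes the problem to be solved.
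This raises the question of whether local optima of generic instances are in fact easy to find.
We study it in the smoothed model of Spielman and Teng~\cite{ST}.

\subsection{Our Results}

Let $N$ be the number of finite entries of $C$, $A^+$, and $A^-$.
An adversary chooses their positions, their nominal values, and the exponents.
All finite entries are then perturbed.
The noise may be Gaussian or uniform, or more generally independent with unimodal densities bounded by $\phi$.
Fix $M,\phi\geq1$ and $0<\delta\leq1/2$, and put $\Lambda=NMD\phi/\delta$.

Our main result, Theorem~\ref{thm:main}, is a randomized algorithm that uses
\begin{equation}\label{eq:time}
\Lambda^{O(1+\log n/\log\log\Lambda)}
\end{equation}
arithmetic operations.
It returns an exact local optimum of the perturbed instance, or reports that this instance is infeasible or unbounded, or reports failure.
Its answers are always correct.
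The probability of failure is at most $\delta$ plus the probability that some coefficient exceeds $M$ in absolute value.
If $M$, $D$, $\phi$, and $1/\delta$ are polynomial in $N$, the bound is $N^{O(\log N/\log\log N)}$.
If in addition $n\leq(\log N)^{O(1)}$, it is polynomial.
The unperturbed instance may be arbitrarily degenerate, and no feasible point has to be supplied.
We know of no earlier subexponential bound for perturbed instances.

Two further results show why both a perturbation and a different method are used.
First, finding a local optimum of an unperturbed instance is NP-hard even for coefficients in $\{0,1,-\infty\}$ and polynomial degree (Proposition~\ref{prop:np}).
Thus, unless $\mathrm{P}=\mathrm{NP}$, the pseudo-polynomial algorithm of~\cite{Nis} has no extension to all degenerate instances.
Second, there are perturbed instances with $D=1$, $M=O(1)$, and $\phi=O(\sqrt N)$ on which the descent method, with high probability, has a run of $2^{\Omega(\sqrt N)}$ steps (Theorem~\ref{thm:long}).
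The starting point and the pivots of this run are chosen adversarially.

The algorithm rests on a graph-theoretic observation.
If two minimum-cost flow computations do not certify a local optimum, then the nearly tight coefficients contain a cycle.
One would like to say that noise destroys such cycles.
However, there are exponentially many cycles, and the current point has been computed from the noise.

To overcome this, we first tighten the instance slightly.
We then relax it along a random monotone path that passes through the given instance at a random time.
The path carries independent noise on several scales.
Since the objective can only decrease along the path, the current point moves little during most time intervals.
On each scale, the nearly tight edges are then essentially fixed before the noise of that scale is drawn.
This noise divides the number of independent cycles among them by about $\log\Lambda$.
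After $O(1+\log n/\log\log\Lambda)$ scales, no cycle remains.

\subsection{Related Works}

The closest work is~\cite{Nis}, from which we take the problem, the tangent digraph, and the link with network flows.
Feasibility of~\eqref{eq:con} can now be decided in strongly polynomial time; see Comin~\cite{Com}, who gives explicit exponents for mean-payoff games and attributes the first such bound to OpenAI.
We do not need this result, and by Proposition~\ref{prop:np} it does not settle local optimization.

Mean-payoff games have been analyzed on average~\cite{ABG} and in the smoothed model~\cite{ACL,LS}.
These analyses concern a canonical object, the optimal solution of the game.
The same is true of the theorem of Beier and V\"ocking~\cite{BV}, which converts pseudo-polynomial algorithms for global optima into smoothed polynomial ones.
A local optimum is not canonical, and its dependence on the noise is determined by the algorithm that finds it.

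Smoothed bounds for local search have been proved for Max-Cut~\cite{ABPW,CGVYZ,ER} and for other problems with a linear cost on a fixed set of solutions~\cite{GGM}.
Michel and Scott~\cite{MS} proved a superpolynomial lower bound of this kind.
Approximate local optima of linear costs can be found in polynomial time~\cite{OPS}.
In a TLFacP, by contrast, the noise moves the feasible set itself.
For nonsmooth difference-of-convex programs, Feng and Yuan~\cite{FY} perturb the iterates, rather than the data, and prove almost sure subsequential convergence to directional stationary points.

Several ingredients of our proofs are standard.
Comparing the number of structures with the number of independent linear conditions that they impose is the usual method of smoothed analysis~\cite{ER}.
Lemma~\ref{lem:solve} is an instance of weak sharpness of minima~\cite{BF}, proved by the level-set decomposition of discrete convex analysis~\cite{Mur}.
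Proposition~\ref{prop:np} combines the set cover reduction of~\cite{Nis} with the homogeneity used to prove hardness of local minimization in quadratic programming~\cite{AZ,MK}.
Section~5 uses repeated folding, as in~\cite{BN}, and simulates prescribed constants by random subset sums~\cite{Lue}, as in~\cite{PRNVP}.

\subsection{Organization}

Section~2 fixes the network notation and the noise model.
Section~3 contains the deterministic part of the argument and the worst-case hardness.
Section~4 presents and analyzes the algorithm.
Section~5 constructs long runs of the descent method, and Section~6 lists the remaining questions.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, denote the indicator vector of $J$ by $\chi_J$, and denote the all-ones vector by $\one$.
The Hilbert seminorm of $\xi\in\R^n$ is $\hn{\xi}=\max_j\xi_j-\min_j\xi_j$.
Running times count exact arithmetic operations and comparisons on real numbers.

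\subsection{Network Form}

We assume that every row of each of $C$, $A^+$, and $A^-$ has a finite entry, and that every variable occurs in some row.
Other cases are trivial or reduce to this one.
Thus $n\leq N$, and we may assume $N\geq2$.

Let $\G$ be the directed multigraph whose vertices are the \emph{variables} $j\in[n]$ and the \emph{rows} $u_1,\dots,u_p,w_1,\dots,w_m$.
It has one edge $e$, with a \emph{weight} $\gamma_e$, for each finite entry:
\[
\begin{array}{lll}
E_1: & e=(u_k,j), & \gamma_e=c_{k,j},\\
E_2: & e=(w_i,j), & \gamma_e=a^-_{i,j},\\
E_3: & e=(j,w_i), & \gamma_e=-a^+_{i,j}.
\end{array}
\]
Put $E=E_1\cup E_2\cup E_3$.
We keep $\G$ and the exponents fixed and identify an instance with $\gamma\in\R^E$.
Its objective is $f_\gamma$ and its feasible set is $S(\gamma)$.
The signs are chosen so that lowering weights relaxes the instance:
\begin{equation}\label{eq:mono}
\gamma'\leq\gamma\quad\Longrightarrow\quad S(\gamma)\subset S(\gamma')\ \text{ and }\ f_{\gamma'}\leq f_\gamma.
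\end{equation}

A subgraph is identified with its edge set.
A \emph{cycle} is a simple cycle of the underlying undirected multigraph, and has at most $2n$ edges.
Its \emph{weight}, defined up to sign, is the sum of the weights of its forward edges minus the sum of the weights of its backward edges.
The \emph{cyclomatic number} $\kappa(H)$ is the number of edges of $H$ outside a spanning forest.
It is monotone under inclusion.

For a function $\pi$ on the vertices and an edge $e=(v,v')$, put $\partial\pi(e)=\pi_v-\pi_{v'}$.
A point $x$ defines a function $\pi=\pi(x,\gamma)$ by
\[
\pi_j=x_j,\qquad \pi_{u_k}=\max_j(c_{k,j}+x_j),\qquad \pi_{w_i}=\max_j(a^+_{i,j}+x_j).
\]
The \emph{gap} of $e$ is $g_e(x,\gamma)=|\partial\pi(e)-\gamma_e|$.
We set
\[
\G(x,\gamma;\lambda)=\{e\in E: g_e(x,\gamma)\leq\lambda\}.
\]
For feasible $x$, the graph $\G(x,\gamma;0)$ is the tangent digraph of~\cite{Nis}.

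\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item $|g_e(x,\gamma)-g_e(x',\gamma')|\leq\hn{x-x'}+2\|\gamma-\gamma'\|_\infty$.
\item Every cycle of $\G(x,\gamma;\lambda)$ has $\gamma$-weight at most $2n\lambda$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $x$ by $x+\xi$ changes every $\pi_v$ by an amount between $\min_j\xi_j$ and $\max_j\xi_j$.
Replacing $\gamma$ by $\gamma'$ changes $\gamma_e$, and the value of $\pi$ at the row of $e$, by at most $\|\gamma-\gamma'\|_\infty$ each.
This proves the first claim.
The second holds because the signed sum of $\partial\pi$ around a cycle is zero.
\end{proof}

\subsection{Smoothed Instances}

\begin{definition}\label{def:smooth}
A random vector $\gamma\in\R^E$ is \emph{$\phi$-smooth} if, for every $v\in\R^E$, the total variation distance between $\gamma$ and $\gamma+v$ is at most $\phi\|v\|_1$.
\end{definition}

A unimodal density bounded by $\phi$ has total variation at most $2\phi$.
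Translating it by $h$ therefore moves the distribution by at most $\phi|h|$ in total variation distance.
Hence independent coordinates with such densities form a $\phi$-smooth vector.
This covers an arbitrary instance plus independent Gaussian noise of standard deviation $1/(\phi\sqrt{2\pi})$, or plus independent uniform noise on intervals of length $1/\phi$.
The algorithm needs to know $\phi$, but not the distribution.

\section{Basic Results on Local Optima}

\subsection{Strategies and Flows}

A \emph{strategy} $\sigma$ selects, for each $i\in[m]$, one edge $\sigma(i)\in E_3$ entering $w_i$.
It is \emph{tight} at $(x,\gamma)$ if all selected edges have gap zero.
Let $P(\sigma,\gamma)$ be the polyhedron obtained from~\eqref{eq:con} by replacing each left-hand side with the selected term.
It is defined by difference constraints, and $S(\gamma)$ is the union of these polyhedra.
If $x\in S(\gamma)$ and $\sigma$ is tight at $(x,\gamma)$, then $x\in P(\sigma,\gamma)$.

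Put $E_\sigma=E_1\cup E_2\cup\{\sigma(i):i\in[m]\}$.
Minimizing $f_\gamma$ on $P(\sigma,\gamma)$ is equivalent to the linear program
\begin{equation}\label{eq:lp}
\text{minimize}\quad\sum_k\mu^+_k\pi_{u_k}-\sum_j\mu^-_j\pi_j
\qquad\text{subject to}\quad\partial\pi(e)\geq\gamma_e\quad(e\in E_\sigma).
\end{equation}
A point $x\in P(\sigma,\gamma)$ gives a feasible solution $\pi^\sigma(x,\gamma)$ of value $f_\gamma(x)$.
This solution is defined like $\pi(x,\gamma)$, except that the value at $w_i$ is the selected term.

A \emph{flow} is a vector $z\in\R^E$ with $z\geq0$ whose net outflow is $\mu^+_k$ at $u_k$, $-\mu^-_j$ at $j$, and $0$ at $w_i$.
For every flow $z$ and every $\pi$,
\begin{equation}\label{eq:flow}
\sum_k\mu^+_k\pi_{u_k}-\sum_j\mu^-_j\pi_j=\sum_{e\in E}z_e\,\partial\pi(e).
\end{equation}
The dual of~\eqref{eq:lp} maximizes $\gamma\cdot z$ over the flows supported on $E_\sigma$.

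\begin{lemma}\label{lem:solve}
There is a deterministic procedure $\textsc{Solve}(\sigma,\gamma,x)$, using $N^{O(1)}$ operations, with the following property.
Given $x\in P(\sigma,\gamma)$, it either detects that~\eqref{eq:lp} is unbounded, or returns a minimizer $x'$ of $f_\gamma$ on $P(\sigma,\gamma)$ and an optimal dual flow $z$ such that
\[
\hn{x'-x}\leq2\bigl(f_\gamma(x)-f_\gamma(x')\bigr)
\qquad\text{and}\qquad
f_\gamma(x')\geq-2nD\|\gamma\|_\infty.
\]
\end{lemma}

\begin{proof}
Minimum-cost flow problems and their duals are solvable in strongly polynomial time~\cite{Orl,Tar}.
We use this to detect unboundedness or to compute $z$.
In the bounded case, let $x'$ minimize
\[
F(y)=f_\gamma(y)+\tfrac12\hn{y-x}\qquad\text{over }y\in P(\sigma,\gamma).
\]
This is again the dual of a minimum-cost flow problem: introduce variables $\alpha,\beta$ with $\beta\leq y_j-x_j\leq\alpha$ for all $j$.
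The inequality $F(x')\leq F(x)$ is the first bound.

Suppose that $x'$ does not minimize $f_\gamma$ on $P(\sigma,\gamma)$.
Then some feasible direction $\xi$ at $x'$ has negative derivative
\[
f'_\gamma(x';\xi)=\sum_k\mu^+_k\max_{j\in I_k}\xi_j-\sum_j\mu^-_j\xi_j,
\]
where $I_k$ is the set of maximizers in the $k$th row of $C$ at $x'$.
Write $\xi=(\min_j\xi_j)\one+\sum_h\lambda_h\chi_{J_h}$, where $\lambda_h>0$ and the $J_h$ are upper level sets of $\xi$.
Each $\chi_{J_h}$ is a feasible direction, because the constraints are difference constraints.
Moreover, $f'_\gamma(x';\xi)=\sum_h\lambda_hf'_\gamma(x';\chi_{J_h})$.
Some term $f'_\gamma(x';\chi_{J_h})$ is thus a negative integer.
Along this direction $F$ has slope at most $-1/2$, which is a contradiction.

Finally, remove directed cycles from $z$ until none is left.
The remaining flow decomposes into paths of total value $D$, each with fewer than $2n$ edges.
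Weak duality for this flow gives the second bound.
\end{proof}

We also need a starting point.
The following value iteration is standard; compare~\cite{BCDGR}.

\begin{lemma}\label{lem:init}
Let $s>0$, $\gamma\in s\Z^E$, and $\|\gamma\|_\infty\leq2M$.
In a number of operations polynomial in $N$ and $\lceil M/s\rceil$, one can deterministically find a point of $S(\gamma)\cap[-4nM,0]^n$ or conclude that $S(\gamma)=\emptyset$.
\end{lemma}

\begin{proof}
If $S(\gamma)\neq\emptyset$, then some $P(\sigma,\gamma)$ is nonempty.
Shortest path distances give a point $x^*$ of it in $s\Z^n\cap[-4nM,0]^n$.
Start from $x=0$.
While $a^-_{i,j}+x_j>\max_{j'}(a^+_{i,j'}+x_{j'})$ for some $i$ and $j$, decrease $x_j$ by $s$.
If $x\geq x^*$, such a violation implies $x_j>x^*_j$, so $x\geq x^*$ is preserved.
Hence either the iteration reaches a feasible point in the box, or a coordinate leaves the box and $S(\gamma)=\emptyset$.
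\end{proof}

\subsection{Local Optimality and Nearly Tight Cycles}

The basic step of our algorithm consists of two calls of \textsc{Solve}.
Here and below, all choices that are left open are made by a fixed deterministic rule.

\begin{algorithm}[H]
\caption{One round at $(x,\gamma)$, where $x\in S(\gamma)$}\label{alg:round}
\begin{algorithmic}[1]
\STATE Choose $\sigma$ tight at $(x,\gamma)$, and set $(x',z)\leftarrow\textsc{Solve}(\sigma,\gamma,x)$
\STATE Choose $\sigma'$ tight at $(x',\gamma)$, with $\sigma'(i)\neq\sigma(i)$ for every $i$ for which this is possible
\STATE Set $(x'',z')\leftarrow\textsc{Solve}(\sigma',\gamma,x')$
\end{algorithmic}
\end{algorithm}

If either call detects unboundedness, the round stops and reports it.
Otherwise, the \emph{length} of the round is
\[
\Delta=\hn{x'-x}+\hn{x''-x'}.
\]
The round is \emph{successful} if $\sigma'(i)=\sigma(i)$ for all $i$ with $z_{\sigma(i)}>0$.

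\begin{proposition}\label{prop:round}
Suppose that a round at $(x,\gamma)$ does not report unboundedness.
\begin{enumerate}
\item We have $x''\in S(\gamma)$, $\Delta\leq2(f_\gamma(x)-f_\gamma(x''))$, and $f_\gamma(x'')\geq-2nD\|\gamma\|_\infty$.
\item If the round is successful, then $x'$ is a local optimum of the instance $\gamma$.
\item If the round is not successful, then $\G(x,\gamma;\Delta)$ contains a cycle.
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim follows from Lemma~\ref{lem:solve}.

Suppose that the round is successful.
By the choice of $\sigma'$, in every row $i$ with $z_{\sigma(i)}>0$ the term selected by $\sigma$ is the unique maximal term of $A^+$ at $x'$.
It remains maximal at every $y\in S(\gamma)$ sufficiently close to $x'$.
For $\pi=\pi(y,\gamma)$ we then have $\partial\pi(e)\geq\gamma_e$ on the whole support of $z$.
By~\eqref{eq:flow} and strong duality,
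\[
f_\gamma(y)\geq\gamma\cdot z=f_\gamma(x').
\]

Suppose that the round is not successful.
Then $z_{\sigma(i)}>0=z'_{\sigma(i)}$ for some $i$.
Thus $z-z'$ is a nonzero circulation, and its support contains a cycle.
It suffices to show that every edge in the support of $z$ or $z'$ has gap at most $\Delta$ at $x$.

Let $z_e>0$.
Complementary slackness gives $\partial\pi^\sigma(x',\gamma)(e)=\gamma_e$.
Since $\sigma$ is tight at $x$, we have $\pi^\sigma(x,\gamma)=\pi(x,\gamma)$.
Every entry of $\pi^\sigma(x',\gamma)-\pi^\sigma(x,\gamma)$ lies between the smallest and the largest entry of $x'-x$.
Hence $g_e(x,\gamma)\leq\hn{x'-x}$.
In the same way, $z'_e>0$ implies $g_e(x',\gamma)\leq\hn{x''-x'}$.
Lemma~\ref{lem:gap} then gives $g_e(x,\gamma)\leq\Delta$.
\end{proof}

\subsection{NP-hardness without Perturbation}

\begin{proposition}\label{prop:np}
Finding a local optimum of a feasible and bounded TLFacP is NP-hard, even if all finite coefficients are $0$ or $1$ and $D=O(n)$.
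\end{proposition}

\begin{proof}
Let $I_1,\dots,I_d$ be sets with union $[h]$, and let $k\leq d$.
It is NP-complete to decide whether at most $k$ of them cover $[h]$~\cite{Kar}.
With variables $x_0,x_1,\dots,x_d,t$, minimize
\[
f=2\sum_{j=1}^d(x_j-x_0)-(2k+1)(t-x_0)
\]
subject to
\[
x_j\geq x_0\quad(j\in[d]),\qquad x_0\leq t\leq x_0+1,\qquad \max_{j:\,i\in I_j}x_j\geq t\quad(i\in[h]).
\]
This is a feasible and bounded TLFacP of degree $2d+2k+1$.

Take any local optimum and translate it so that $x_0=0$.
Multiplying all variables by $1-\varepsilon$ preserves feasibility and multiplies $f$ by $1-\varepsilon$.
Hence $f\leq0$ at this point.
If $t>0$, then $J=\{j:x_j\geq t\}$ indexes a cover.
Since $2|J|t\leq2\sum_jx_j\leq(2k+1)t$, we get $|J|\leq k$.
If $t=0$, then all variables are zero.
In this case no cover $J$ has $|J|\leq k$, because raising $t$ and the $x_j$ with $j\in J$ would decrease $f$.
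Thus any local optimum decides the set cover instance.
\end{proof}

\section{Finding Local Optima of Smoothed Instances}

\subsection{The Algorithm}

Recall that $M,\phi\geq1$, $0<\delta\leq1/2$, and $\Lambda=NMD\phi/\delta\geq4$.
Define
\[
q=\lceil\log_2\Lambda\rceil,\quad
L=2+\Bigl\lceil\frac{\log n}{\log q}\Bigr\rceil,\quad
s=\frac{\delta}{12\phi NL},\quad
R=20nMD,\quad
\rho=\frac{4LR}{\delta}.
\]
Let $K$ be the least power of two such that
\begin{equation}\label{eq:K}
\omega:=\frac{20n\rho/s+1}{K}\leq\frac{\delta}{2L\bigl((N+1)^4+8^q\bigr)}.
\end{equation}
Since $L\leq n+1$ and $8^q\leq8\Lambda^3$, we have $K=\Lambda^{O(1)}$.
Note also that $K\geq5$, $2s\leq\rho$, and $(L+1)s\leq1$.
For $r\in[L]$, put
\[
s_r=s/K^r,\qquad\rho_r=\rho/K^r.
\]

Time runs from $1$ to $T=K^L$.
On \emph{level} $r\in[L]$, we divide $[T]$ into $K^r$ consecutive \emph{blocks} of equal length.
The time $t$ lies in block number $\beta_r(t)=\lceil t/K^{L-r}\rceil$.
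The blocks of level $L$ are single times.
For each level $r$ and each block number $\beta$, independently draw a vector $Y_{r,\beta}$ uniformly from $\{0,1/K,\dots,(K-1)/K\}^E$.
Let $Y$ denote the whole family.
Define $\psi(0)=0$ and
\begin{equation}\label{eq:path}
\psi(t)=\sum_{r=1}^Ls_r\Bigl((\beta_r(t)-1)\one+Y_{r,\beta_r(t)}\Bigr),\qquad t\in[T].
\end{equation}
When $\beta_r(t)$ increases by one, each coordinate of $Y_{r,\beta_r(t)}$ decreases by less than one.
Therefore
\begin{equation}\label{eq:pathmono}
0=\psi(0)\leq\psi(1)\leq\dots\leq\psi(T)\leq Ls\one.
\end{equation}
For a vector $b$, let $b^\uparrow$ and $b^\downarrow$ be its coordinatewise roundings up and down to multiples of $s$.

\begin{algorithm}[H]
\caption{Local optimum of the instance $\gamma$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw $Y$ and a uniform time $\tau\in[T]$, and set $b\leftarrow\gamma+\psi(\tau)$
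\STATE If $\|b\|_\infty>M$, return ``failure''
\STATE If $S(b^\uparrow)=\emptyset$, return ``infeasible'' if $S(\gamma^\downarrow)=\emptyset$, and ``failure'' otherwise
\STATE Find $x^{(0)}\in S(b^\uparrow)$ by Lemma~\ref{lem:init}
\FOR{$t=1,\dots,\tau$}
\STATE Perform a round at $(x^{(t-1)},\,b-\psi(t))$, and let $x^{(t)}$ be its point $x''$
\STATE If the round reports unboundedness, return ``unbounded''
\ENDFOR
\STATE If round $\tau$ was successful, return its point $x'$; otherwise return ``failure''
\end{algorithmic}
\end{algorithm}

Write $\gamma(t)=b-\psi(t)$, so that $\gamma(\tau)=\gamma$.
By~\eqref{eq:mono} and~\eqref{eq:pathmono}, every round starts from a feasible point.
Once line~2 is passed, the vectors $b^\uparrow$, $\gamma^\downarrow$, and $\gamma(t)$ all have sup norm at most $2M$.
In particular, Lemma~\ref{lem:init} performs the two tests in line~3.

\subsection{Balanced Subgraphs}

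The next lemma describes the effect of the noise on one level.
In its second part, the number of subgraphs to be considered depends only on $\kappa(H)$, and not on the number of edges of $H$.

\begin{lemma}\label{lem:bal}
Fix $\gamma^\circ\in\R^E$ and a subgraph $H$ of $\G$.
Let $X$ be uniform on $\{0,1/K,\dots,(K-1)/K\}^E$, and put $\varepsilon=10n\rho/(sK)$.
Call a subgraph \emph{balanced} if each of its cycles has weight at most $\varepsilon$ in absolute value with respect to $\gamma^\circ-X$.
\begin{enumerate}
\item With probability at least $1-(N+1)^4\omega$, every balanced subgraph $F$ of $\G$ has $\kappa(F)<n$.
\item With probability at least $1-8^q\omega$, every balanced subgraph $F$ of $H$ has $\kappa(F)\leq\kappa(H)/q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a subgraph $F$ and a spanning forest of it, and condition on $X$ on the forest.
If $F$ is balanced, then for each other edge $e$ of $F$ the fundamental cycle of $e$ confines $X_e$ to an interval of length $2\varepsilon$.
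This event has probability at most $2\varepsilon+1/K=\omega$, and these events are independent.
Hence
\begin{equation}\label{eq:onebal}
\Pr(F\text{ is balanced})\leq\omega^{\kappa(F)}.
\end{equation}
Subgraphs of balanced graphs are balanced.
Deleting an edge at a vertex of degree one does not change $\kappa$.
We may therefore restrict attention to subgraphs in which every incident vertex has degree at least two.

For the first part, a balanced subgraph with $\kappa\geq n$ contains such a subgraph $F$ with $\kappa(F)=n$.
Every edge meets exactly one row.
Thus $F$ meets at most $|F|/2$ rows and at most $n$ variables, which gives
\[
n=\kappa(F)\geq|F|-|F|/2-n.
\]
So $|F|\leq4n$, and there are at most $(N+1)^{4n}$ candidates for $F$.
By~\eqref{eq:onebal} and~\eqref{eq:K}, the probability that one of them is balanced is at most $((N+1)^4\omega)^n\leq(N+1)^4\omega$.

For the second part, repeatedly delete vertices of degree at most one from $H$.
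We split the remaining edges into \emph{threads}.
A component that is a cycle forms one thread.
In any other component, suppress the vertices of degree two; the threads are the edge sets that get merged into single edges.
The resulting connected multigraph has minimum degree at least three.
If it has $e'$ edges, it has at most $2e'/3$ vertices, and hence cyclomatic number at least $e'/3$.
Altogether there are at most $3\kappa(H)$ threads.

Every subgraph of $H$ with minimum degree at least two is a union of threads.
So there are at most $8^{\kappa(H)}$ such subgraphs.
Put $h=\lfloor\kappa(H)/q\rfloor+1$, so that $h\geq1$ and $\kappa(H)<qh$.
The probability that one of them is balanced and has $\kappa\geq h$ is at most
\[
8^{\kappa(H)}\omega^h\leq(8^q\omega)^h\leq8^q\omega.\qedhere
\]
\end{proof}

\subsection{Analysis of the Algorithm}

We first analyze the rounds when $b$ is fixed in advance.
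In Algorithm~\ref{alg:main}, $b$ depends on $Y$ and $\tau$.
Smoothness will be used afterwards to account for this dependence.

\begin{proposition}\label{prop:track}
Fix any $b\in\R^E$ with $\|b\|_\infty\leq M$ and $S(b^\uparrow)\neq\emptyset$.
Draw $Y$ and $\tau$, and execute lines 4--9 of Algorithm~\ref{alg:main}.
The probability of returning ``failure'' is at most $3\delta/4$.
\end{proposition}

\begin{proof}
For the analysis, continue the rounds up to time $T$, and let $\Delta_t$ be the length of round $t$.
If round $t_0$ reports unboundedness, put $x^{(t)}=x^{(t_0-1)}$ and $\Delta_t=0$ for all $t\geq t_0$.
The resulting sequence does not depend on $\tau$, and $\hn{x^{(t)}-x^{(t-1)}}\leq\Delta_t$ for all $t$.

\smallskip\noindent\emph{Step 1: most blocks contain little movement.}
Since $x^{(0)}\in[-4nM,0]^n$, we have $f_{\gamma(0)}(x^{(0)})\leq5nMD$.
By Proposition~\ref{prop:round} and~\eqref{eq:mono}, each completed round satisfies
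\[
\Delta_t\leq2\bigl(f_{\gamma(t-1)}(x^{(t-1)})-f_{\gamma(t)}(x^{(t)})\bigr)
\qquad\text{and}\qquad f_{\gamma(t)}(x^{(t)})\geq-4nMD.
\]
The sum telescopes, so $\sum_t\Delta_t\leq R$ for every outcome of $Y$.

Call a block of level $r$ \emph{light} if the sum of $\Delta_t$ over the block is at most $\rho_r$.
At most $R/\rho_r=K^r\delta/(4L)$ of the $K^r$ blocks of this level are not light.
Therefore, with probability at least $1-\delta/4$, all $L$ blocks containing $\tau$ are light.

\smallskip\noindent\emph{Step 2: the noise on one level.}
Fix $t\in[T]$ and $r\in[L-1]$.
Let $t_r=(\beta_r(t)-1)K^{L-r}$ be the last time before the block of level $r$ that contains $t$.
Put $X=Y_{r,\beta_r(t)}$, and condition on all other members of $Y$.
The vector $X$ does not occur in $\psi(1),\dots,\psi(t_r)$, so $x^{(t_r)}$ is now determined.
Moreover,
\[
\gamma(t)=\gamma^{[r]}-s_rX
\]
for a vector $\gamma^{[r]}$ that is also determined.
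Hence so is the graph
\[
H_r=\G(x^{(t_r)},\gamma^{[r]};3\rho_r).
\]
Apply Lemma~\ref{lem:bal} with $\gamma^\circ=\gamma^{[r]}/s_r$.
For $r=1$ use its first part, and for $r\geq2$ use its second part with $H=H_r$.
Let $\mathcal{E}_r(t)$ be the event that the stated conclusion holds.
By~\eqref{eq:K}, this event fails with probability at most $\delta/(2L)$.
Since $\tau$ is independent of $Y$, all the events $\mathcal{E}_r(\tau)$ hold with probability at least $1-\delta/2$.

\smallskip\noindent\emph{Step 3: no cycle survives.}
Suppose that all blocks containing $t$ are light and that all the events $\mathcal{E}_r(t)$ hold.
Define
\[
G_r=\G(x^{(t-1)},\gamma(t);5\rho_r),\qquad r\in[L].
\]
Let $r\leq L-1$.
Lightness gives $\hn{x^{(t-1)}-x^{(t_r)}}\leq\rho_r$, and we have $2\|\gamma(t)-\gamma^{[r]}\|_\infty\leq2s_r\leq\rho_r$.
By Lemma~\ref{lem:gap}, the gaps at $(x^{(t-1)},\gamma(t))$ and at $(x^{(t_r)},\gamma^{[r]})$ differ by at most $2\rho_r$.
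As $5\rho_{r+1}\leq\rho_r$, we obtain
\[
G_{r+1}\subset H_r\subset G_r.
\]
Again by Lemma~\ref{lem:gap}, every cycle of $G_{r+1}$ has $\gamma(t)$-weight at most $10n\rho_{r+1}=\varepsilon s_r$ in absolute value, with $\varepsilon$ as in Lemma~\ref{lem:bal}.
Thus $G_{r+1}$ is balanced in the application of that lemma on level $r$.
It follows that $\kappa(G_2)<n$ and
\[
\kappa(G_{r+1})\leq\kappa(H_r)/q\leq\kappa(G_r)/q\qquad(2\leq r\leq L-1).
\]
Hence $\kappa(G_L)<n/q^{L-2}\leq1$, that is, $G_L$ is a forest.

The block of level $L$ containing $t$ is $\{t\}$, so $\Delta_t\leq\rho_L$.
Therefore $\G(x^{(t-1)},\gamma(t);\Delta_t)$ is contained in $G_L$ and has no cycle.
By Proposition~\ref{prop:round}, either unboundedness has been reported by time $t$, or round $t$ is successful.
By Steps 1 and 2, this applies to $t=\tau$ with probability at least $1-3\delta/4$.
\end{proof}

\begin{theorem}\label{thm:main}
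Let the positions of the finite entries and the exponents be arbitrary, and let the vector $\gamma$ of all finite entries be $\phi$-smooth.
Let $M,\phi\geq1$, $0<\delta\leq1/2$, and $\Lambda=NMD\phi/\delta$.
\begin{enumerate}
\item Algorithm~\ref{alg:main} uses $\Lambda^{O(1+\log n/\log\log\Lambda)}$ arithmetic operations.
\item Unless it returns ``failure'', it returns an exact local optimum of the instance $\gamma$, or correctly states that $S(\gamma)$ is empty, or correctly states that $f_\gamma$ is unbounded below on $S(\gamma)$.
\item The probability of ``failure'', over $\gamma$ and the random choices of the algorithm, is at most $\delta+\Pr(\|\gamma\|_\infty>M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithm draws at most $2NK^L$ random numbers and performs at most $K^L$ rounds.
Each round and each application of Lemma~\ref{lem:init} costs $\Lambda^{O(1)}$.
The first claim follows from $K=\Lambda^{O(1)}$ and the definition of $L$.

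The answer ``infeasible'' is correct because $S(\gamma)\subset S(\gamma^\downarrow)$.
The answer ``unbounded'' at a time $t\leq\tau$ is correct by~\eqref{eq:mono}, because $\gamma\leq\gamma(t)$.
A returned point is a local optimum by Proposition~\ref{prop:round}, because $\gamma(\tau)=\gamma$.

Consider a failure in line~3.
We have $b^\uparrow\leq\gamma+(L+1)s\one$ and $\gamma^\downarrow\geq\gamma-s\one$.
So the instance $\gamma-s\one$ is feasible while $\gamma+(L+1)s\one$ is not.
Feasibility of the latter instance implies feasibility of the former.
The probability of a failure in line~3 is therefore at most
\[
\Pr\bigl(S(\gamma-s\one)\neq\emptyset\bigr)-\Pr\bigl(S(\gamma+(L+1)s\one)\neq\emptyset\bigr)\leq\phi N(L+2)s.
\]

Whether the algorithm fails in line~2 or line~9 depends only on the triple $(b,Y,\tau)$.
Let $\mathcal{F}$ be the set of triples for which it does.
The input $\gamma$ is independent of $(Y,\tau)$, so Proposition~\ref{prop:track} gives
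\[
\Pr\bigl((\gamma,Y,\tau)\in\mathcal{F}\bigr)\leq\Pr(\|\gamma\|_\infty>M)+3\delta/4.
\]
The actual triple is $(\gamma+\psi(\tau),Y,\tau)$.
Conditionally on $(Y,\tau)$, its first component is a fixed translate of $\gamma$, and $\|\psi(\tau)\|_1\leq NLs$.
By smoothness, the two triples are within total variation distance $\phi NLs$.
Finally,
\[
\phi N(L+2)s+\phi NLs\leq3\phi NLs=\delta/4,
\]
which proves the third claim.
\end{proof}

\begin{remark}
The proof uses Definition~\ref{def:smooth} only for vectors $v$ whose entries are multiples of $s/K^{L+1}$.
The theorem therefore also holds for discrete noise that is independent and uniform on at least $K^{L+1}/(\phi s)$ consecutive multiples of this number.
Such noise can be specified by $O(L\log\Lambda)$ bits per coefficient.
\end{remark}

\section{Long Runs of the Descent Method}

For non-degenerate instances, the method of~\cite[Section~5]{Nis} visits feasible points whose tangent digraph is a spanning tree.
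In one step it deletes an edge of the tree and takes the set $J$ of variables in the component that contains the row of this edge.
The edge must be such that $\chi_J$ is a feasible descent direction.
The point then moves along $\chi_J$ until a new edge becomes tight.
The starting point and the deleted edges may be chosen freely.
We show that perturbation does not make all such runs short.

We use the following theorem of Lueker~\cite{Lue}, in the form stated in~\cite{PRNVP}.
There is a constant $C_0$ with the following property.
If $0<\eta<1$ and $X_1,\dots,X_h$ are independent and uniform on $[-1,1]$, where $h\geq C_0\log(2/\eta)$, then with probability at least $1-\eta$ every number in $[-1/2,1/2]$ is within $\eta$ of a subset sum of the $X_i$.

\begin{theorem}\label{thm:long}
For every $k\geq1$ there is a random TLFacP with $p=D=1$ and $N=O(k^2)$ that has the following properties.
Its finite entries are independent, lie in $[-4,4]$, and are uniform on intervals of length $\Omega(1/k)$.
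It is almost surely non-degenerate.
With probability at least $1-2^{-k}$, the descent method has a run of at least $2^{k-1}$ steps on it.
\end{theorem}

\begin{proof}
Put $\eta=2^{-2k-4}$, let $\ell=C_1k$ for a sufficiently large integer constant $C_1$, and put $\nu=1/(64\ell)$.
Each inequality below is one row of~\eqref{eq:con}.
Every finite entry receives independent uniform noise in $[-\nu,\nu]$, except for the entries called $X$, which are independent and uniform on $[-1,1]$.
Almost surely no cycle of $\G$ has weight zero.
Then the instance is non-degenerate, and by Lemma~\ref{lem:gap} all tangent digraphs are forests.

\smallskip\noindent\emph{Step 1: links of adjustable length.}
A \emph{cell} from a variable $v$ to a new variable $v'$ has two further variables $v^0,v^1$ and the five rows
\[
v-3\leq v^0,\qquad v^0\leq v,\qquad v-3\leq v^1,\qquad v^1\leq v+X,\qquad v'\leq\max(v^0,v^1).
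\]
In \emph{setting} $\alpha\in\{0,1\}$, we put $v^\alpha$ and $v'$ at their upper bounds and $v^{1-\alpha}$ at its lower bound.
The last maximum is then attained only by $v^\alpha$.
So $v'-v=\alpha X+e_\alpha$, where $|e_\alpha|\leq4\nu$ and $e_0,e_1$ are independent of $X$.

A \emph{link} consists of $\ell$ cells in series.
Its \emph{length}, the last variable minus the first, is the sum of the numbers $e_0$ plus an arbitrary subset sum of the numbers $X+e_1-e_0$.
Condition on all the small noise.
Each number $X+e_1-e_0$ lies in $[-1/2,1/2]$ with probability $1/2$, and it is uniform there given this event.
Except with probability $e^{-\ell/8}\leq\eta$, this happens in at least $\ell/4$ cells.
Apply Lueker's theorem to these cells, scaled by $1/2$.
The sum of the numbers $e_0$ is at most $1/16$ in absolute value.
So, with probability at least $1-2\eta$, the length can be set within $\eta$ of any number in $[-3/16,3/16]$.
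We will use $4k$ links, and all of them have this property with probability at least $1-8k\eta\geq1-2^{-k}$.

\smallskip\noindent\emph{Step 2: a folded curve.}
Put $w=1/8$.
Take variables $y_0$ and $z_0$ with $-w\leq y_0-z_0\leq2w$, and the objective $z_0-y_0$.
For $i\in[k]$, attach two links to $y_{i-1}$, ending in $y_i'$ and $y_i''$, and two links to $z_{i-1}$, ending in $z_i'$ and $z_i''$.
Add variables $y_i,z_i$ and the rows
\[
y_i\leq\max(y_i',z_i'),\qquad z_i\leq y_i'',\qquad z_i\leq z_i''.
\]
The instance has $O(k\ell)=O(k^2)$ finite entries.

Fix settings for all cells, put $z_0=0$, and let $y_0=t$ run through its feasible interval, which contains $[0,w]$.
In the order $i=1,\dots,k$, make $y_i$ and $z_i$ as large as their rows allow.
This defines a continuous feasible curve $x(t)$.
By Step~1, the link lengths can be chosen to absorb the noise in the three rows above, so that for all $t$
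\[
\bigl|y_i-\max(y_{i-1},z_{i-1})+2^{-i}w\bigr|\leq\eta,
\qquad
\bigl|z_i-\min(y_{i-1},z_{i-1})\bigr|\leq\eta.
\]
Define $h_0(t)=t$ and $h_i(t)=|h_{i-1}(t)|-2^{-i}w$.
Since $\max$ and $\min$ do not enlarge errors in the sup norm, $y_k-z_k$ differs from $h_k(t)$ by at most $2k\eta<2^{-k}w$.
By induction, $h_k$ takes the values $\pm2^{-k}w$ alternately at $2^{k-1}+1$ points of $[0,w]$.
Hence $y_k-z_k$ changes sign at least $2^{k-1}$ times along the curve.

\smallskip\noindent\emph{Step 3: the curve is a run of the method.}
At $x(t)$, every row is joined by a tight edge to a variable.
Every variable other than $y_0,z_0$ is joined through a tight row to an earlier variable.
So the tangent digraph is either a spanning tree, or a forest with two components, one containing $y_0$ and the other $z_0$.

A spanning tree determines $t$, so the first case occurs at finitely many values of $t$.
They include both ends of the interval.
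Between two consecutive such values the forest is constant.
Indeed, by continuity no edge can be gained locally, and losing an edge would create a third component.
On this piece the curve moves along $\chi_J$, where $J$ is the set of variables in the component of $y_0$.
This direction is feasible, and the objective has slope $-1$ along it.

The forest is obtained from the preceding tree by deleting one edge.
At a feasible point, the value of $\pi$ at a row is at least each term of that row.
As the gap of the deleted edge becomes positive, its row must lie in the component that rises.
The piece ends when a new edge becomes tight.
Thus each piece is one step of the descent method.
The function $y_k-z_k$ is affine on each piece, so there are at least $2^{k-1}$ steps.
\end{proof}

\section{Conclusions}

Finding a local optimum of a TLFacP is NP-hard even for small coefficients and polynomial degree.
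After all finite coefficients are perturbed, an exact local optimum can be found, or infeasibility or unboundedness detected, with probability close to one and within the quasi-polynomial bound~\eqref{eq:time}.
The algorithm uses only value iteration and minimum-cost flows along a random relaxation of the instance.

We have not obtained a polynomial bound for unrestricted $n$, and we do not know whether one exists.
The bound depends on $D$ rather than on $\log D$.
It also requires the noise to be stable under translations, which is stronger than having a bounded density.
Finally, Theorem~\ref{thm:long} concerns an adversarial starting point and adversarial pivots.
It leaves open whether some particular rule makes the descent method efficient on perturbed instances.

\end{document}
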